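# On Matroid Parity Problems of Chvátal Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

The *matroid parity* (MP) problem needs exponentially many oracle calls in general. Its natural linear relaxation consists of non-negativity and *projected rank* inequalities. We study the Chvátal closures of this relaxation and prove four results: (i) for any matroid given by an independence oracle, one can in polynomial time either separate a given point from the MP polytope or conclude that it lies in the elementary closure; (ii) for any such matroid, the weighted MP problem is solvable in polynomial time whenever the relaxation has Chvátal rank at most one; (iii) for every fixed $k\ge 1$, it is $\mathcal{NP}$-hard to distinguish points in the $k$-th closure from points outside the first, even for transversal matroids; (iv) MP polytopes of transversal matroids can have facets with exponentially large coefficients.

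## 1 Introduction

Graph matching and matroid intersection are both solvable in polynomial time. Their polytopes are also simple in the same sense: the natural linear relaxation needs at most one round of Chvátal–Gomory cuts [4, 8, 9]. Their common generalisation, the matroid parity problem, is intractable. We show that every instance which keeps this polyhedral property can be solved in polynomial time, whatever the matroid.

We begin with some definitions. An instance of the *matroid parity* (MP) problem consists of a matroid $M$ on a ground set $F$, with rank function $r_M$, and a partition $\mathcal L$ of $F$ into $n$ pairs called *lines*. As usual, each line is assumed independent. A set of lines is *feasible* if its union is independent, and one seeks a feasible set of maximum weight. The *MP polytope* $\mathscr P_M\subset\mathbb R^{\mathcal L}$ is the convex hull of the incidence vectors of feasible sets. It is full-dimensional, and it is the integer hull of the polytope $\mathscr P_0$ defined by $y\ge0$ and the *projected rank* inequalities

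$$\sum_{\ell\in\mathcal L}|S\cap\ell|\,y_\ell\le r_M(S)\qquad\forall S\subseteq F. \tag{1}$$

A *Chvátal–Gomory (C-G) cut* for a rational polytope $K$ is an inequality $ay\le\lfloor\max_{z\in K}az\rfloor$ with $a$ integral. For $k\ge1$, let $\mathscr P_k$ be the polytope of points that satisfy all C-G cuts for $\mathscr P_{k-1}$. Then

$$\mathscr P_0\supseteq\mathscr P_1\supseteq\mathscr P_2\supseteq\dots\supseteq\mathscr P_M .$$

We call $\mathscr P_1$ the *elementary closure*. The *Chvátal rank* of the instance is the least $k$ with $\mathscr P_k=\mathscr P_M$.

If $M$ is given by an independence oracle, the MP problem needs exponentially many oracle calls, even with unit weights [16]. For linearly represented matroids it is polynomially solvable, both without weights [20] and with them [15], and for gammoids it reduces to weighted matching [22]. For arbitrary matroids there are approximation schemes [18, 14], and one can optimise over Vande Vate's fractional relaxation [23, 12].

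The closest earlier work is that of Kaparis, Letchford and Mourtos [17]. They proved that instances with a laminar matroid have Chvátal rank at most one, and that $\mathscr P_1$ is always defined by $\{0,\frac12\}$-cuts. Their results do not say whether these cuts can be used efficiently for a general matroid.

General theory gives no reason to expect so. Separation over an elementary closure is $\mathcal{NP}$-hard [10]. Chvátal [4] asked whether 0–1 programs of fixed rank can be solved in polynomial time. Some special cases of rank one can be [6], but Del Pia [7] has recently shown that the general rank-one case is as hard as lattice problems.

Our results are as follows.

(i) For any matroid given by an independence oracle, a polynomial-time algorithm either finds a valid inequality for $\mathscr P_M$ that a given point violates, or concludes that the point lies in $\mathscr P_1$.

(ii) For any such matroid, the weighted MP problem is solvable in polynomial time if the instance has Chvátal rank at most one. This answers the rank-one case of Chvátal's question for matroid parity, with no assumption of representability.

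(iii) For each fixed $k\ge1$, it is $\mathcal{NP}$-hard to distinguish points of $\mathscr P_k$ from points outside $\mathscr P_1$, even when $M$ is transversal. Hence, unless $\mathcal P=\mathcal{NP}$, any algorithm as in (i) must use inequalities of unbounded rank.

(iv) When $M$ is transversal, facets of $\mathscr P_M$ can need coefficients of size $2^{\Omega(n)}$. For laminar matroids, $O(n)$ suffices [17].

We do not settle whether (ii) extends to rank two or to higher fixed ranks.

Section 2 collects the known results that we use. Sections 3 to 6 prove (i) to (iv) in turn.

## 2 Background

### 2.1 Matroids

We write $\chi^S$ for the incidence vector of $S\subseteq F$, and $u(S)$ for $\sum_{e\in S}u_e$. Let $Q_M$ be the convex hull of the vectors $\chi^I$ with $I$ independent. For $u\in\mathbb R^F$, put

$$\rho_M(u)=\max\{u(I): I\text{ independent in }M\}.$$

This value can be computed by the greedy algorithm.

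For $y\in\mathbb R^{\mathcal L}$, define $\hat y\in\mathbb R^F$ by $\hat y_e=y_\ell$ for $e\in\ell$. Since $Q_M$ is described by non-negativity and rank inequalities [9], we have $y\in\mathscr P_0$ if and only if $\hat y\in Q_M$.

We need the weight-splitting form of the matroid intersection theorem.

**Fact 1 ([9, 11])** *Let $M$ and $M'$ be matroids on $F$, and let $w\in\mathbb Z^F$. There are $w^1,w^2\in\mathbb Z^F$ with $w^1+w^2=w$ and*
$$\rho_M(w^1)+\rho_{M'}(w^2)=\max\{wx: x\in Q_M\cap Q_{M'}\}.$$

Suppose that each $e\in F$ is given a subset $N(e)$ of a finite set $B$. An *assignment* of $J\subseteq F$ is an injection $\varphi:J\to B$ with $\varphi(e)\in N(e)$ for all $e\in J$. The sets that have an assignment are the independent sets of a *transversal* matroid.

### 2.2 Optimisation and separation

**Fact 2 ([13, Chapter 6])** *Let $K\subset\mathbb R^p$ be a polytope that can be described by rational inequalities of encoding length at most a given number $\kappa$. The following can be done in time polynomial in $p$, $\kappa$ and the input size.*

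*(a) Given an optimisation oracle for $K$ and a rational point $y$, decide whether $y\in K$ and, if not, find a valid inequality that $y$ violates. If $K$ is full-dimensional, the inequality can be chosen facet-defining.*

*(b) Given the same oracle and a rational $y\in K$, write $y$ as a convex combination of at most $p+1$ vertices.*

*(c) Given a separation oracle for $K$, find a point of $K$ or conclude that $K$ is empty.*

For a 0–1 polytope, $\kappa$ can be taken polynomial in $p$. Throughout, an oracle call counts as one step.

## 3 Separating a superclass of the C-G cuts

We do not search for a violated C-G cut itself. We search in a larger family of valid inequalities, as Letchford [19] did for comb inequalities in planar graphs. Our family comes from transversal matroids that relax $M$.

The first lemma restates the $\{0,\frac12\}$ property of [17] in the form that we need. We include a short proof.

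**Lemma 1** *Let $y\in\mathscr P_0\setminus\mathscr P_1$. There is $u\in\mathbb Z^F$ such that $u(\ell)$ is even for every line $\ell$, $\rho_M(u)$ is odd, and $u\hat y>\rho_M(u)-1$.*

**Proof.** Take an integral $a$ with $ay>\lfloor\mu\rfloor$, where $\mu=\max_{z\in\mathscr P_0}az$. Since $ay\le\mu$, the number $\mu$ is not an integer.

Let $\sigma$ be the permutation of $F$ that exchanges the two elements of each line, and let $M'$ be the image of $M$ under $\sigma$. Both the polytope $Q_M\cap Q_{M'}$ and the vector $\hat a$ are invariant under $\sigma$. The maximum of $\hat ax$ over this polytope is therefore attained at a point fixed by $\sigma$, that is, at some $\hat z$ with $z\in\mathscr P_0$. So this maximum is $2\mu$.

Split $\hat a=w^1+w^2$ as in Fact 1, and set $u_e=w^1_e+w^2_{\sigma(e)}$. Then $u(\ell)=2a_\ell$ for every line, and
$$\rho_M(u)\le\rho_M(w^1)+\rho_{M'}(w^2)=2\mu.$$
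Since $u\hat z=2az$ for all $z$, we also have $\rho_M(u)\ge2\mu$. Thus the integer $\rho_M(u)$ equals $2\mu$, and it is odd. Finally, $u\hat y=2ay>2\lfloor\mu\rfloor=\rho_M(u)-1$. □

**Definition 1** *Let $B$ be a base of $M$. For $e\in B$, let $N_B(e)=\{e\}$. For $e\notin B$, let $N_B(e)$ be the set of $b\in B$ such that $B-b+e$ is a base. The transversal matroid on $F$ defined by these sets is denoted by $M_B$.*

This is a fundamental transversal matroid in the sense of Brualdi [2]. The underlying exchange graph is also basic to algorithms for linear matroid parity (see [15]). We give $M_B$ the same lines as $M$.

**Lemma 2** *Let $B$ be a base of $M$.*

*(a) Every independent set of $M$ is independent in $M_B$. Hence $\mathscr P_M\subseteq\mathscr P_{M_B}$.*

*(b) If $u\in\mathbb R^F$ and some $I\subseteq B$ has $u(I)=\rho_M(u)$, then $\rho_{M_B}(u)=\rho_M(u)$.*

*(c) The separation problem for $\mathscr P_{M_B}$ can be solved in polynomial time.*

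**Proof.** (a) Any set $J$ is spanned in $M$ by $\bigcup_{e\in J}N_B(e)$. If $J$ is independent, this union therefore has at least $|J|$ elements. The same holds for all subsets of $J$, so Hall's theorem gives an assignment of $J$.

(b) Put $p_b=\max\{u_b,0\}$ for $b\in B$. By the optimality of $I$, we have $u\ge0$ on $I$ and $u\le0$ on $B\setminus I$. Thus $p(B)=u(I)$.

We claim that $u_e\le p_b$ whenever $b\in N_B(e)$. This is clear for $e\in B$. For $e\notin B$, the set $(I\setminus\{b\})+e$ is independent, because it lies in $B-b+e$. Optimality then gives $u_e\le u_b$ if $b\in I$, and $u_e\le0$ if $b\notin I$. This proves the claim.

If $\varphi$ is an assignment of $J$, it follows that
$$u(J)\le p(\varphi(J))\le p(B)=\rho_M(u).$$
So $\rho_{M_B}(u)\le\rho_M(u)$, and (a) gives the reverse inequality.

(c) We use the reduction of Tong, Lawler and Vazirani [22]. Form a graph on $F$ and a disjoint copy of $B$. Join each $e\in F$ to the copies of the members of $N_B(e)$, and join the two elements of each line. A set of lines is feasible in $M_B$ if and only if some matching covers $F$ and omits exactly these lines. One can therefore optimise over $\mathscr P_{M_B}$ by weighted matching [8]. Now apply Fact 2(a). □

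There may be exponentially many bases. The main point of the next proof is that, for a given point, $2n+1$ easily found bases account for every violated C-G cut.

**Theorem 1** *There is a polynomial-time algorithm that, given an independence oracle for $M$, the lines $\mathcal L$ and a point $y\in\mathbb Q^{\mathcal L}$, either returns an inequality that is valid for $\mathscr P_M$ and violated by $y$, or correctly declares that $y\in\mathscr P_1$.*

**Proof.** The algorithm has four steps.

1. If $\hat y\notin Q_M$, return a violated non-negativity or projected rank inequality.
2. Otherwise, write $\hat y=\sum_j\lambda_j\chi^{I_j}$ as a convex combination of the incidence vectors of at most $2n+1$ independent sets. Extend each $I_j$ to a base $B_j$.
3. If $y\notin\mathscr P_{M_{B_j}}$ for some $j$, return a violated facet-defining inequality of that polytope.
4. Otherwise, declare that $y\in\mathscr P_1$.

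The running time is polynomial by Fact 2 and Lemma 2(c). The inequalities returned are valid for $\mathscr P_M$ by Lemma 2(a). It remains to show that a point $y\in\mathscr P_0\setminus\mathscr P_1$ never reaches step 4.

Take $u$ as in Lemma 1. Then
$$\sum_j\lambda_j\big(\rho_M(u)-u(I_j)\big)=\rho_M(u)-u\hat y<1.$$
Each number $\rho_M(u)-u(I_j)$ is a non-negative integer, so one of them is zero. Fix such an index $j$.

By Lemma 2(b), every independent set $J$ of $M_{B_j}$ has $u(J)\le\rho_M(u)$. If $J$ is a union of lines, then $u(J)$ is even while $\rho_M(u)$ is odd, so $u(J)\le\rho_M(u)-1$. Hence every $z\in\mathscr P_{M_{B_j}}$ satisfies $u\hat z\le\rho_M(u)-1$. The point $y$ does not, so the algorithm stops in step 3. □

The averaging step resembles the treatment of narrow cuts in the $s$–$t$ path travelling salesman problem [1].

**Example 1** Let $M$ be the matroid on $\{1,\dots,6\}$ with circuits $\{1,2,5\}$, $\{3,4,5\}$ and $\{1,2,3,4\}$. Take the lines $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ and the point $y=(\frac12,\frac12,\frac12)$. Step 2 may use the sets $\{1,3,5,6\}$ and $\{2,4\}$. For $B=\{1,3,5,6\}$, every assignment of a line uses the element $5$. Step 3 then returns $y_1+y_2+y_3\le1$.

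This inequality is not implied by the C-G cuts for $\mathscr P_0$. Indeed, $\mathscr P_0$ contains the points $(\frac12,\frac12,\varepsilon)$, $(\varepsilon,\frac12,0)$ and $(\frac12,\varepsilon,0)$ for $\varepsilon\in\{0,1\}$. For any non-zero integral $a$, one of these points $z$ has $az\ge ay+\frac12$. Since $2ay$ is an integer, $y\in\mathscr P_1$.

## 4 Instances of Chvátal rank one

The algorithm of Theorem 1 need not be a separation oracle for any fixed polytope. It can nevertheless drive the ellipsoid method, if we stop at the first point that it accepts. This device is familiar from approximation algorithms [3].

For $c\in\mathbb Z^{\mathcal L}$, let $\operatorname{opt}(c)=\max\{cy:y\in\mathscr P_M\}$.

**Lemma 3** *Given an independence oracle for $M$, the lines $\mathcal L$ and $c\in\mathbb Z^{\mathcal L}$, one can find in polynomial time an integer $\gamma$ and a point $y\in\mathscr P_1$ with $\operatorname{opt}(c)\le\gamma\le cy$.*

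**Proof.** We may assume $c\neq0$. For an integer $\gamma$, let $K_\gamma=\{y\in\mathscr P_M: cy\ge\gamma\}$. Run the algorithm of Fact 2(c) on $K_\gamma$, and treat each query $y$ as follows. If $cy<\gamma$, answer with the inequality $cy\ge\gamma$. Otherwise call the algorithm of Theorem 1. If it returns an inequality, answer with that inequality. If it declares that $y\in\mathscr P_1$, stop and output $y$.

Every answer given is one that an exact separation oracle for $K_\gamma$ could give. Each has encoding length polynomial in $n$ and the sizes of $c$ and $\gamma$. The run is therefore an initial part of a legitimate run, and takes polynomial time. If it is not stopped, it finds a point of $K_\gamma\subseteq\mathscr P_1$ or correctly reports that $K_\gamma$ is empty.

Thus each run either *succeeds*, giving $y\in\mathscr P_1$ with $cy\ge\gamma$, or *fails*, proving that $\operatorname{opt}(c)<\gamma$. The value $0$ succeeds, since $0\in K_0$. The value $\|c\|_1+1$ fails, since $\mathscr P_1\subseteq[0,1]^{\mathcal L}$. Bisection yields an integer $\gamma$ that succeeds while $\gamma+1$ fails. As $\operatorname{opt}(c)$ is an integer, $\operatorname{opt}(c)\le\gamma$. □

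Our main theorem follows. Its algorithm does not need to be told the rank.

**Theorem 2** *There is a polynomial-time algorithm that, given an independence oracle for $M$, the lines $\mathcal L$ and weights $c\in\mathbb Z^{\mathcal L}$, returns either a feasible set of maximum weight or a point of $\mathscr P_1\setminus\mathscr P_M$. In particular, it solves every weighted MP instance of Chvátal rank at most one.*

**Proof.** Number the lines $1,\dots,n$, and put $c'_i=2^nc_i+2^{i-1}$. Distinct 0–1 vectors have distinct $c'$-values. So $c'$ has a unique maximiser $y^*$ over $\mathscr P_M$. This point is integral, and it also maximises $c$, because $\sum_i2^{i-1}<2^n$.

Lemma 3 gives $y\in\mathscr P_1$ with $c'y\ge c'y^*$. If $y\in\mathscr P_M$, then $y=y^*$. Now, if $y$ is integral, it lies in $\mathscr P_M$ and is optimal. If $y$ is not integral, it differs from $y^*$ and so lies outside $\mathscr P_M$. □

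Theorem 2 covers the intersection of any two matroids, which has rank zero [9]. It also covers all laminar instances [17], and so graph matching. To find only the optimal value, it is enough that the closure be nearly exact for the given weights.

**Corollary 1** *For $M$ given by an independence oracle, $\operatorname{opt}(c)$ can be computed in polynomial time whenever $\max\{cy:y\in\mathscr P_1\}<\operatorname{opt}(c)+1$.*

**Proof.** In this case the integer $\gamma$ of Lemma 3 equals $\operatorname{opt}(c)$. □

For example, let $S_1,\dots,S_p$ be a partition of $F$ into unions of lines. The bound $\sum_\ell y_\ell\le\sum_i\lfloor r_M(S_i)/2\rfloor$ holds on $\mathscr P_1$. So Corollary 1 gives the maximum size of a feasible set whenever some such bound is attained. Makai, Pap and Szabó [21] proved that one is attained, and gave an algorithm, under a hypothesis on double circuits.

## 5 Hardness of the closures

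We now show that the closures themselves are intractable, even for transversal matroids, whose MP polytopes are tractable [22].

### 5.1 Instances from tied digraphs

**Definition 2** *A 'tied digraph' consists of a digraph $(V,A)$, a set $T$ of pairs of distinct nodes called 'ties', and two distinct nodes $s$ and $t$. A 'route' is a simple $s$–$t$ path in the undirected multigraph formed by the arcs and the ties. A 'potential' is a vector $\pi\in\mathbb R^V$ with $\pi_v\le\pi_{v'}$ for every arc $(v,v')$. It gives this arc the length $\pi_{v'}-\pi_v$, and gives each tie the length zero.*

A tied digraph defines an MP instance in which each element is placed at a node. Call $\tau=vv'$ a *link* if it is a tie or if $v=v'$.

- For each link $\tau=vv'$, there are two *outer* lines $o^1_\tau,o^2_\tau$ and two *inner* lines $i^1_\tau,i^2_\tau$. Each has one element at $v$ and the other at $v'$. For the link $vv$ we write $o_v^j$ and $i_v^j$.
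- There is one further outer line $\ell^*$, with its elements at $s$ and $t$.

Let $B$ be the union of the inner lines. For $e\in B$, put $N(e)=\{e\}$. For an outer element $e$ at $v$, let $N(e)$ consist of the inner elements at nodes reachable from $v$ by a directed path, including $v$ itself. Let $M$ be the resulting transversal matroid.

Thus, if we add outer elements to $B$ and remove inner ones, the result is independent when each added element can be given its own removed element at a reachable node.

Let $y^0$ be the incidence vector of the inner lines, and let $[\ell]$ denote the unit vector of the line $\ell$. Put
$$d=[\ell^*]-\tfrac12[i^1_s]-\tfrac12[i^1_t],\qquad g=\sum_{\tau}\sum_{j=1}^2\big([o^j_\tau]-[i^j_\tau]\big),$$
where $\tau$ runs over the links. Then $y^0$ and $y^0+g$ lie in $\mathscr P_M$. Also $y^0+d\in\mathscr P_0$, because the corresponding vector on $F$ is the average of the incidence vectors of two bases. Each is obtained from $B$ by adding $\ell^*$ and removing one element of $i^1_s$ and one of $i^1_t$.

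For a potential $\pi$ and an element $e$ at $v$, write $\pi_e=\pi_v$. If $\varphi$ is an assignment of $J$, then
$$\pi(B)-\pi(J)=\sum_{e\in J}(\pi_{\varphi(e)}-\pi_e)+\sum_{b\in B\setminus\varphi(J)}\pi_b . \tag{2}$$
When $\pi\ge0$, every term on the right is non-negative.

For $\zeta\in\mathbb R$, define $a^{\pi,\zeta}\in\mathbb R^{\mathcal L}$ by
$$a^{\pi,\zeta}_\ell=\tfrac12\pi(\ell)\quad(\ell\ne\ell^*),\qquad a^{\pi,\zeta}_{\ell^*}=\tfrac12(\pi_s+\pi_t+\zeta).$$
Note that $a^{\pi,\zeta}d=\zeta/2$ and $a^{\pi,\zeta}g=0$.

**Lemma 4** *For every route $R$ there is a point $y^R\in\mathscr P_M$ such that, for all $\pi$ and $\zeta$,*
$$a^{\pi,\zeta}(y^R-y^0)=\tfrac12\big(\zeta-\operatorname{length}_\pi(R)\big).$$

**Proof.** Start from $y^0$. Add $\ell^*$, and add $o^1_\tau$ for each tie $\tau$ of $R$. For a node $v$ of $R$, count the elements just added at $v$, plus the arcs of $R$ entering $v$, minus the arcs of $R$ leaving $v$. Since $R$ and $\ell^*$ form a cycle, this count is $-2$, $0$ or $2$. If it is $-2$, add $o^1_v$. If it is $2$, remove $i^1_v$. Call the result $y^R$.

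At each node, the number of added elements and entering arcs now equals the number of removed elements and leaving arcs. The arcs of $R$ therefore split into directed paths, possibly with no arcs, that lead bijectively from the added elements to the removed ones. So $y^R$ is feasible. Moreover, the total potential of the removed elements exceeds that of the added ones by the length of $R$. This gives the formula. □

**Lemma 5** *Let $a$ be integral, let $ay\le ay^0$ be valid for $\mathscr P_M$, and suppose that $ag=0$. Then $a=a^{\pi,\zeta}$ for an integral potential $\pi$ and $\zeta=2ad$, and every route has length at least $\zeta$.*

**Proof.** Write $a(\ell)$ for $a_\ell$. No feasible exchange of lines, starting from $y^0$, can increase $ay$.

Exchanging an inner line for an outer line of the same link gives $a(o^j_\tau)\le a(i^{j'}_\tau)$ for all $j,j'$. Since $ag=0$, equality holds when $j=j'$. So the four lines of $\tau$ have a common coefficient $a_\tau$. Put $\pi_v=a_{vv}$.

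For an arc $(v,v')$, we may add $o^1_v$ and remove $i^1_{v'}$. Hence $\pi$ is a potential.

For a tie $\tau=vv'$, we may add $o^1_\tau,o^2_\tau$ and remove $i^1_v,i^1_{v'}$. We may also add $o^1_v,o^1_{v'}$ and remove $i^1_\tau,i^2_\tau$. Hence $2a_\tau=\pi_v+\pi_{v'}$.

Thus $a=a^{\pi,\zeta}$ with $\zeta=2a(\ell^*)-\pi_s-\pi_t=2ad$. The claim about routes follows from Lemma 4. □

### 5.2 The reduction

Let $\Phi$ be a non-empty formula in conjunctive normal form with three literals per clause. We build a tied digraph $H$ with one directed $s$–$t$ path of seven arcs for each clause. These paths are internally disjoint. If a clause has positive literals $z_1,\dots,z_p$ and negative literals $\neg z_{p+1},\dots,\neg z_3$, the eight nodes of its path receive the labels
$$s,\ \underbrace{z_1,s,\ \dots,\ z_p,s}_{p\text{ pairs}},\ t,\ \underbrace{z_{p+1},t,\ \dots,\ z_3,t}_{3-p\text{ pairs}}.$$
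Any two nodes of $H$ with the same label are tied.

A *colouring* gives each node the colour 0 or 1, with tied nodes coloured alike. An arc is *mixed* if its ends have different colours. If $s$ and $t$ have different colours in $H$, call a variable true when its nodes have the colour of $s$. The path of a clause with $f$ false literals then has exactly $1+2f$ mixed arcs.

We amplify the gap between five and seven by substitution. Let $D_0$ be the single arc $(s,t)$, with no ties. Obtain $D_{m+1}$ from $H$ by replacing each arc $(v,v')$ with a new copy of $D_m$, whose nodes $s$ and $t$ are identified with $v$ and $v'$. All ties of $H$ and of the copies are kept.

**Lemma 6** *(a) Let $\Phi$ be satisfiable. Let $\Delta$ be a non-negative even integer, or an odd integer with $\Delta\ge5^m$. Then $D_m$ has an integral potential with $\pi_s=0$ and $\pi_t=\Delta$ whose values on tied nodes have equal parity.*

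*(b) Let $\Phi$ be unsatisfiable. In any colouring of $D_m$ that gives $s$ and $t$ different colours, some directed $s$–$t$ path has at least $7^m$ mixed arcs.*

**Proof.** Both statements are clear for $m=0$. We pass from $m$ to $m+1$.

(a) If $\Delta$ is even, give all nodes of $H$ the colour 0. If $\Delta$ is odd, give $s$ the colour 0 and $t$ the colour 1, and colour the variables according to a satisfying truth assignment. Give each mixed arc the length $5^m$ and every other arc the length 0.

On each clause path the total length is at most $\Delta$ and has the parity of $\Delta$. Add the difference to the last arc. We obtain a potential on $H$ with $\pi_s=0$ and $\pi_t=\Delta$, whose parities are the colours. Each arc length is either even and non-negative, or odd and at least $5^m$. So we can extend the potential to each copy of $D_m$ by shifting the one given by induction.

(b) The colouring induces a truth assignment on $H$. Some clause is false, and all seven arcs of its path are mixed. Apply induction to the seven corresponding copies of $D_m$, and join the paths obtained. □

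**Theorem 3** *Fix $k\ge1$. From $\Phi$ one can construct in polynomial time an MP instance with an explicitly presented transversal matroid, and a rational point $q$, such that $q\notin\mathscr P_1$ if $\Phi$ is satisfiable, and $q\in\mathscr P_k$ otherwise.*

**Proof.** Let $m=5k$, so that $(5/7)^m<4^{-k}$. Take the instance defined by $D_m$, which has polynomial size for fixed $k$. Put
$$h=7^{-m}\big([o^1_s]-[i^1_t]\big).$$
Since $t$ is reachable from $s$, we have $y^0+7^mh\in\mathscr P_M$, and so $y^0+h\in\mathscr P_M$. Define
$$q_0=y^0+d,\qquad q_{j+1}=y^0+\tfrac14\big(q_j-y^0+g+h\big),$$
and let $q=q_k$. By induction,
$$q_j-y^0=4^{-j}d+\theta_j(g+h),\qquad\text{where } 0\le\theta_j<\tfrac13. \tag{3}$$

*Suppose that $\Phi$ is satisfiable.* Take $\pi$ from Lemma 6(a) with $\Delta=5^m$. Every node is reachable from $s$, so $\pi\ge0$. The vector $a=a^{\pi,1}$ is integral, because tied nodes have potentials of equal parity and $\pi_s+\pi_t$ is odd.

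By (2), every independent set $J$ has $\pi(J)\le\pi(B)$. Hence every $y\in\mathscr P_0$ satisfies
$$2ay=\sum_{e\in F}\pi_e\hat y_e+y_{\ell^*}\le\pi(B)+1=2ay^0+1 .$$
So $ay\le ay^0$ holds on $\mathscr P_1$. On the other hand, (3) gives
$$a(q-y^0)=\tfrac12\,4^{-k}-\theta_k(5/7)^m>0 .$$
Thus $q\notin\mathscr P_1$.

*Suppose that $\Phi$ is unsatisfiable.* We first show that, if $a$ is integral and $ay\le ay^0$ is valid for $\mathscr P_M$, then
$$ad>0\quad\Longrightarrow\quad a(g+h)\le-1. \tag{4}$$
Both $ag$ and $ah$ are non-positive, and $ag$ is an integer. So we may assume that $ag=0$. By Lemma 5, $a=a^{\pi,\zeta}$ with $\pi$ integral, and every route has positive length.

Give the colour 0 to the nodes joined to $s$ by an undirected path of ties and arcs of length zero. Give the colour 1 to all other nodes, which include $t$. This is a colouring in which every mixed arc has length at least 1. Lemma 6(b) yields $\pi_t-\pi_s\ge7^m$, that is, $ah\le-1$. This proves (4).

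We now show that $q_j\in\mathscr P_j$ for all $j$, by the usual inductive method for rank lower bounds [5]. We know that $q_0\in\mathscr P_0$. Let $q_j\in\mathscr P_j$, and let $ay\le\beta$ be a C-G cut for $\mathscr P_j$. The cut is valid for $\mathscr P_M$, so $\delta=\beta-ay^0$ is a non-negative integer, and
$$ag\le\delta,\qquad ah\le\delta,\qquad a(q_j-y^0)<\delta+1.$$
There are three cases.

1. If $\delta\ge1$, then $a(q_{j+1}-y^0)<(3\delta+1)/4\le\delta$.
2. If $\delta=0$ and $ad\le0$, then $a(q_{j+1}-y^0)\le0$ by (3).
3. If $\delta=0$ and $ad>0$, then $a(q_{j+1}-y^0)<(1-1)/4=0$ by (4).

In each case $q_{j+1}$ satisfies the cut. Hence $q_{j+1}\in\mathscr P_{j+1}$. □

**Corollary 2** *Fix $k\ge1$ and assume $\mathcal P\ne\mathcal{NP}$. Even for transversal matroids, there is no polynomial-time algorithm that*

*(a) tests membership in a set lying between $\mathscr P_k$ and $\mathscr P_1$;*

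*(b) optimises linear functions over $\mathscr P_k$; or*

*(c) behaves as in Theorem 1 but returns only inequalities that are valid for $\mathscr P_k$.*

**Proof.** An algorithm as in (a) or (c), applied to $q$, would decide whether $\Phi$ is satisfiable.

For (b), recall that every non-redundant new C-G cut comes from at most $n$ inequalities of an integral description, with multipliers in $[0,1)$. So $\mathscr P_k$ has an integral description with left-hand side coefficients of absolute value at most $2n^k$. By Fact 2(a), an algorithm as in (b) would then test membership in $\mathscr P_k$. □

## 6 Facets with large coefficients

The same instances show how complicated the inequalities in step 3 of Theorem 1 can be. We need a partial converse of Lemma 5.

**Lemma 7** *Let $\zeta\ge0$, and let $\pi$ be a potential with $\pi_v\ge\zeta$ for all $v$. If every route has length at least $\zeta$, then $a^{\pi,\zeta}y\le a^{\pi,\zeta}y^0$ is valid for $\mathscr P_M$.*

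**Proof.** Let $J$ be an independent union of lines, with assignment $\varphi$. We must show that $\pi(B)-\pi(J)$ is non-negative, and that it is at least $\zeta$ if $\ell^*\subseteq J$. By (2), only the case where $\ell^*\subseteq J$ and $\varphi(J)=B$ needs an argument.

Form a multigraph on $V$ with one edge for each line in $J$, one for each line in $B$, and one for each pair $(e,\varphi(e))$ with $e\in J$. Each edge joins the nodes at which its two elements are placed. Every element of $J$, and every element of $B$, accounts for two edge-ends at its node. So all degrees are even, and the edge of $\ell^*$ lies on a cycle.

The rest of this cycle is an $s$–$t$ path made of ties and pairs $(e,\varphi(e))$. Replace each pair by a directed path from the node of $e$ to the node of $\varphi(e)$. We obtain an undirected $s$–$t$ walk whose length is at most the right-hand side of (2). This walk contains a route, so its length is at least $\zeta$. □

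**Theorem 4** *For every $m\ge1$ there is an MP instance with a transversal matroid and $O(m)$ lines such that, for some facet of $\mathscr P_M$, every integral inequality defining it has a left-hand side coefficient of absolute value at least $2^m$.*

**Proof.** We build a tied digraph whose nodes are divided into classes $C_*,C_0,\dots,C_m$. Start with $s\in C_*$ and $t\in C_0$. For $j=1,\dots,m$, add the following on new nodes:

- two internally disjoint directed paths with the same first node and the same last node, whose nodes lie in the classes $(C_*,C_{j-1},C_*)$ and $(C_*,C_j,C_*,C_j,C_*)$ respectively;
- a separate arc $\alpha_j$ from a node in $C_j$ to a node in $C_0$.

Join the nodes of each class by a path of ties. There are $8m+2$ nodes and fewer ties, so the instance has $O(m)$ lines.

Call an arc between $C_*$ and $C_j$, in either direction, a *$j$-arc*. Each 0-arc lies on a route that has no other arc. For $j\ge1$, each $j$-arc lies on a route whose only other arc is $\alpha_j$. We call these routes *short*.

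Let $\eta_j=2^{m-j}$ and $\zeta=\eta_0$. Give each $j$-arc the length $\eta_j$, and give $\alpha_j$ the length $\eta_0-\eta_j$. Since $2\eta_{j-1}=4\eta_j$, these lengths come from a potential $\pi$, which we shift so that $\pi\ge\zeta$.

Give the nodes of $C_*$ the height 0, and those of $C_j$ the height $\eta_j$. The length of each arc or tie is the absolute difference between the heights of its ends. So every route has length at least $\zeta$, and short routes have length exactly $\zeta$.

Put $a=a^{\pi,\zeta}$. By Lemma 7, $ay\le ay^0$ is valid for $\mathscr P_M$. It is tight at $y^0$, at $y^0+g$ and, by Lemma 4, at $y^R$ for every short route $R$.

Since $\mathscr P_M$ is full-dimensional, $a$ is a positive combination of normals of facets that contain $y^0$. Each of these facets contains all the tight points just listed. As $ad>0$, one of them has a normal $a'$ with $a'd>0$. Scale $a'$ by any positive factor that makes it integral.

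By Lemma 5, $a'=a^{\pi',\zeta'}$ with $\pi'$ integral and $\zeta'>0$. By Lemma 4, every short route has $\pi'$-length exactly $\zeta'$. Hence, for each $j$, all $j$-arcs have the same integral $\pi'$-length $\eta'_j$, and $\eta'_0=\zeta'$.

Two directed paths with the same ends have the same length, so $2\eta'_{j-1}=4\eta'_j$ for every $j\ge1$. Thus $\eta'_m=2^{-m}\zeta'$ is a positive integer, and $\eta'_0\ge2^m$. The values of $\pi'$ at the two ends of the paths added for $j=1$ therefore differ by at least $2^{m+1}$. Both values are coefficients of $a'$, and the result follows. □

Finally, we note that Theorem 3 does not rule out an extension of Theorem 2 to higher fixed ranks. The proofs in Section 4 would apply unchanged to an algorithm that either separates a point from $\mathscr P_M$ or places it in $\mathscr P_k$. We do not know whether such an algorithm exists for $k=2$.
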